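# On the Bail-Out Optimal Dividend Problem with a Non-Concave Bound on the Dividend Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal dividend problem with mandatory capital injection when the dividend rate is bounded by a function $F$ of the current surplus. The surplus is driven by an integrable Lévy process whose upward jumps, if any, have a nonincreasing Lévy density. We prove that a refraction-reflection strategy is optimal for every finite upper semicontinuous $F\ge0$, although the value function may be neither concave nor continuous. In this generality the strategy is a weak solution of a differential inclusion. If $F$ is nondecreasing or locally Lipschitz, it is the unique strong solution, and in the spectrally negative case we identify its threshold through scale functions. The condition on the upward jumps is sharp: every other upward jump measure compatible with integrability occurs in a model where no threshold is optimal for all initial surpluses.

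## 1 Introduction

In the bail-out version of de Finetti's problem, shareholders collect dividends from a company and must cover all of its deficits at a proportional cost. Avram et al. [1] solved this problem for a spectrally negative Lévy surplus and unrestricted dividends. Pérez, Yamazaki and Yu [2] required the dividend rate to stay below a constant $\delta$, and proved that a *refraction-reflection strategy* is optimal. Such a strategy pays at the maximal rate above a threshold, pays nothing below it, and injects capital only at zero.

That theorem has been extended in two directions. The first keeps the bound constant and changes the process. The spectrally positive case is treated in [3], and Noba [4] allows jumps in both directions, provided that the refracted process is well defined.

The second direction lets the bound be a function $F$ of the surplus, as in [5, 6] for the problem without injections. Renaud et al. [7] solved the bail-out problem for Brownian motion, and Guérin et al. [8] for diffusions with concave drift. Both papers take $F$ differentiable, nondecreasing and concave, and neither has jumps. Concavity excludes natural rules, such as a cap that is raised in steps as solvency improves.

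Our aim is to remove the shape conditions on $F$ in the presence of jumps. For an integrable Lévy process we prove the following.

* If the upward jumps have a nonincreasing Lévy density, a refraction-reflection strategy is optimal for every finite upper semicontinuous $F\geq 0$ (Theorem 5.1). The strategy is a weak solution in general, and a strong one under a one-sided Lipschitz condition on $F$. No shape condition is placed on the downward jumps, and no Gaussian part is needed.
* For spectrally negative processes and one-sided Lipschitz $F$, the threshold is characterized through scale functions (Theorem 6.1). The case $F\equiv\delta$ is the main theorem of [2], including its formula for the threshold.
* Every upward jump measure without a nonincreasing density occurs in a model, with convex nondecreasing $F$, where no threshold is optimal for all initial surpluses (Theorem 7.1).

We therefore do not cover all the processes of [4], and by the last result no theorem for general $F$ can. We also do not treat the state-dependent coefficients of [8].

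The proof of the first result has two steps.

1. For models with a Gaussian part, finite jump activity and a bounded Lipschitz $F$, we solve the Hamilton–Jacobi–Bellman (HJB) equation. We show that the set where the slope of the solution exceeds $1$ is a half-line.
2. We approximate a general model by such models, and verify that the limit of the optimal strategies is optimal.

The difficulty lies in the first step. In [2, 4, 7, 8] the slope condition follows from concavity of the value function, which fails here. A maximum principle does not settle it either, because a downward jump can reach the region where the slope is largest. We instead compare the slope with its least nonincreasing majorant and integrate the HJB equation over the set where the two differ. The function $F$ drops out of this identity.

The majorant is that of Riesz's rising sun lemma [10]; a concave envelope is used in [8] to prove concavity. The other tools are standard. They are Filippov's notion of solution [11], weak convergence of controls [12], and the monotonicity argument for uniqueness of refracted processes [13, 9].

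Section 2 formulates the problem, and Section 3 constructs the strategies. Section 4 selects the threshold, and Section 5 proves its optimality. Section 6 treats the spectrally negative case, Section 7 gives the counterexamples, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Lévy Processes

Let $X$ be a real Lévy process with $X_0=0$, Gaussian coefficient $\sigma\ge0$ and Lévy measure $\Pi$. Monotone paths are allowed.

**Assumption 1.** $\mathbb E|X_1|<\infty$.

**Assumption 2.** On $(0,\infty)$, the measure $\Pi$ has a nonincreasing density $p$, possibly $p\equiv0$.

Assumption 2 holds for all spectrally negative processes, and for double exponential jump diffusions, variance gamma processes and tempered stable processes. It is in force in Sections 4–6 only.

Put $\mu:=\mathbb EX_1$. The generator of $X$ is
$$\mathcal L\phi(x)=\mu\phi'(x)+\frac{\sigma^2}2\phi''(x)+\int\big(\phi(x+z)-\phi(x)-z\phi'(x)\big)\Pi(dz).$$
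We write $y^\pm=\max(\pm y,0)$, and $\|\cdot\|$ for the supremum norm.

### 2.2 Bail-Out Optimal Dividend with a Surplus-Dependent Bound

Fix a discount rate $q>0$ and a unit injection cost $\beta>1$. A *bound* is an upper semicontinuous function $F:[0,\infty)\to[0,\infty)$. It is locally bounded, and $F_*$ denotes its lower semicontinuous envelope.

A strategy $\pi=(L,R)$ from $x\in\mathbb R$ may be defined on any filtered probability space, satisfying the usual conditions, on which $X$ is a Lévy process for the filtration. The dividends are $L_t=\int_0^t\ell_s\,ds$ with $\ell$ progressively measurable. The injections $R$ are adapted, nondecreasing and right-continuous, with $R_{0-}=0$. The strategy is *admissible* if, almost surely,
$$U_t:=x+X_t-L_t+R_t\ge0\ \text{ for all }t,\qquad 0\le\ell_t\le F(U_t)\ \text{ for a.e. }t,$$
and if
$$I_\pi:=\mathbb E\int_{[0,\infty)}e^{-qt}dR_t=q\,\mathbb E\int_0^\infty e^{-qt}R_t\,dt<\infty .$$
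Let $\Lambda_\pi:=\mathbb E\int_0^\infty e^{-qt}\ell_t\,dt$. The expected net present value (NPV) and the value function are
$$v_\pi(x):=\Lambda_\pi-\beta I_\pi,\qquad v(x):=\sup_{\pi\text{ admissible}}v_\pi(x).$$
Put $H_\pi:=q\,\mathbb E\int_0^\infty e^{-qt}U_t\,dt$. Integrating $L=x+X+R-U$ against $qe^{-qt}dt$ gives
$$\Lambda_\pi=x+\frac\mu q+I_\pi-H_\pi,\qquad v_\pi(x)=x+\frac\mu q-H_\pi-(\beta-1)I_\pi. \tag{2.1}$$

Some statements use the following one-sided Lipschitz condition, which holds if $F$ is nondecreasing or locally Lipschitz.

**Condition (L).** For every $N$ there is $K\geq 0$ such that $y\mapsto F(y)+Ky$ is nondecreasing on $[0,N]$.

## 3 Refraction-Reflection Strategies

A *refraction-reflection strategy at* $b\in[0,\infty)$ is a strategy for which
$$R_t=\sup_{s\le t}\,(L_s-x-X_s)^+, \tag{3.1}$$
$$F_*(U_t)\mathbf 1_{\{U_t>b\}}\le\ell_t\le F(U_t)\mathbf 1_{\{U_t\ge b\}}\quad\text{for a.e. }t, \tag{3.2}$$
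and the measures $dL$ and $dR$ are mutually singular.

Away from $b$ and the discontinuities of $F$, (3.2) reads $\ell_t=F(U_t)\mathbf 1_{\{U_t>b\}}$. The slack at the remaining points lets the surplus rest there, as it may already do for a constant bound [4].

By Skorokhod's lemma, (3.1) means that $U\ge0$ and that $dR$ is carried by $\{U=0\}$. Mutual singularity is thus automatic for $b>0$. For $b=0$, any solution of (3.1)–(3.2) can be *trimmed* by subtracting $dL\wedge dR$ from both measures. This preserves $U$, (3.1) and (3.2), and does not increase $R$. The trimmed pair is the Jordan decomposition of $x+X-U$, so it is adapted and determined by $X$ and $U$.

These strategies are admissible. Indeed, take a convex $\phi\in C^2(\mathbb R)$ with $\phi'=-1$ on $(-\infty,0]$ and $\phi=0$ on $[1,\infty)$. Itô's formula gives
$$\mathbb ER_t\le\phi(x)+t\Big(\|\mathcal L\phi\|+\sup_{[0,1]}F\Big).$$

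**Lemma 3.1.** *Let $X^n$ be integrable Lévy processes with mean $\mu$ that converge in law to $X$, and let $b_n\to b<\infty$. Let $F_n$ be bounds such that*
$$F_*(y)\le\liminf_n(F_n)_*(y_n)\le\limsup_nF_n(y_n)\le F(y)\quad\text{whenever }y_n\to y. \tag{3.3}$$
*Let $\pi^n$ be a refraction-reflection strategy at $b_n$ for $(X^n,F_n)$, from $x$. Then there is a refraction-reflection strategy $\pi$ at $b$ for $(X,F)$, from $x$, such that along a subsequence*
$$H_\pi\le\liminf_nH_{\pi^n},\qquad I_\pi\le\liminf_nI_{\pi^n}.$$

*Proof.* We first argue pathwise, assuming that $X^n\to X$ in the Skorokhod topology. By (3.1) and the monotonicity of $L^n$,
$$U^n_t\le2\sup_{s\le t}|x+X^n_s|. \tag{3.4}$$
By (3.3), the $F_n$ are uniformly bounded on compact sets. Hence the $L^n$ are equi-Lipschitz on bounded time intervals.

Let $L$ be a locally uniform limit along a subsequence, and define $R$ by (3.1). Then $R^n_t\to R_t$ and $U^n_t\to U_t$ at every continuity point of $X$. Fatou's lemma and (3.3) give, for $s<t$,
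$$\int_s^tF_*(U_r)\mathbf 1_{\{U_r>b\}}dr\le L_t-L_s\le\int_s^tF(U_r)\mathbf 1_{\{U_r\ge b\}}dr .$$
So (3.2) holds.

In the setting of the lemma, (3.4) shows that $(X^n,L^n)$ is tight. By Skorokhod's representation theorem, we may assume that a subsequence converges almost surely to some $(X,L)$, and the pathwise argument applies.

The increments of $X^n$ after $t$ are independent of $(X^n_s,L^n_s)_{s\le t}$, and this passes to the limit. Thus $X$ is a Lévy process for the augmented filtration of $(X,L)$. The two inequalities follow from Fatou's lemma and survive trimming. ∎

**Lemma 3.2.** *Under (L), for every $b\geq0$ and $x\in\mathbb R$ there is a pathwise unique refraction-reflection strategy $\pi^b$ at $b$. It is adapted to the filtration of $X$, and its surplus is nondecreasing in $x$.*

*Proof.* Let $U,U'$ come from solutions of (3.1)–(3.2) started at $x\le x'$ and driven by the same path. Put $D=U-U'$. On a bounded time interval, (L) and (3.2) give a constant $K$ with $\ell-\ell'\ge-KD$ a.e. on $\{D>0\}$. The measure $dR$ does not charge this set. As $D$ has finite variation, convexity gives
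$$d(D^+_t)^2\le2D_t^+\,dD_t\le2K(D_t^+)^2dt .$$
So $D\le0$. Taking $x=x'$ shows that $U$ is unique, and hence so is the trimmed pair $(L,R)$.

For existence, put $G=F\mathbf 1_{[b,\infty)}$ and
$$G_n(y)=\sup_{u\in[0,n]}G(u)(1-n|u-y|)^+.$$
Each $G_n$ is bounded and Lipschitz, and (3.3) holds for $(G_n,G)$. Picard iteration gives an adapted solution of $\ell^n=G_n(U^n)$ and (3.1).

By the pathwise part of the preceding proof, applied with threshold $0$, the sequence $L^n$ is relatively compact and all its limit points solve (3.1)–(3.2). By uniqueness, the whole sequence $U^n$ converges. Its limit is therefore adapted, and trimming gives $\pi^b$. ∎

Under (L) we write $v_b:=v_{\pi^b}$. Pathwise uniqueness gives the flow property of $\pi^b$, and hence the strong Markov property.

## 4 Selection of the Candidate Threshold

Call $(X,F)$ *regular* if $\sigma>0$, $\Pi$ is finite, and $F$ is bounded and Lipschitz. In that case
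$$\mathcal L\phi=\frac{\sigma^2}2\phi''+\gamma\phi'+\mathcal J\phi,\qquad \mathcal J\phi(x):=\int\big(\phi(x+z)-\phi(x)\big)\Pi(dz),$$
where $\gamma=\mu-\int z\,\Pi(dz)$. The next three statements concern a regular model.

**Lemma 4.1.** *There is $V\in C_b^2[0,\infty)$ which, extended by $V(x)=V(0)+\beta x$ for $x<0$, satisfies*
$$(\mathcal L-q)V+F\,(1-V')^+=0\ \text{ on }[0,\infty),\qquad V'(0)=\beta. \tag{4.1}$$

*Proof.* The function $h(x,r):=\gamma r+F(x)(1-r)^+$ is Lipschitz in $r$ with constant $C_0=|\gamma|+\|F\|$. Let $K>0$ and $\lambda=\sqrt{2K}/\sigma$. For $\phi\in C_b[0,\infty)$, the bounded solution of $KV-\frac{\sigma^2}2V''=\phi$ with $V'(0)=\beta$ is
$$V(x)=-\frac\beta\lambda e^{-\lambda x}+\frac\lambda{2K}\int_{\mathbb R}e^{-\lambda|x-y|}\phi(|y|)\,dy .$$
The map $\phi\mapsto V'$ has Lipschitz constant $\lambda/K$. Fix $K>q+\Pi(\mathbb R)$ with $C_0\lambda/K<1$. The contraction principle, applied to $V'$, gives a unique solution $V=S\phi\in C_b^2[0,\infty)$ of
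$$KV-\frac{\sigma^2}2V''-h(\cdot,V')=\phi,\qquad V'(0)=\beta .$$

Let $D$ be the even extension of $S\phi-S\tilde\phi$, which is $C^2$. At a maximum point of $D(x)-\varepsilon\sqrt{1+x^2}$ we have $|D'|\le\varepsilon$ and $D''\le\varepsilon$. At that point, therefore,
$$KD\le\|\phi-\tilde\phi\|+(C_0+\sigma^2/2)\varepsilon.$$
Letting $\varepsilon\downarrow0$ and exchanging $\phi$ and $\tilde\phi$ gives $\|S\phi-S\tilde\phi\|\le\|\phi-\tilde\phi\|/K$.

With $V$ extended as in the statement, the map
$$V\mapsto(K-q)V+\mathcal JV=(K-q-\Pi(\mathbb R))V+\int V(\cdot+z)\Pi(dz)$$
sends $C_b[0,\infty)$ to itself and has Lipschitz constant $K-q$. Its composition with $S$ is a contraction, whose fixed point solves (4.1). ∎

Put $w:=V'-1$. This function is bounded and continuous on $\mathbb R$, is $C^1$ on $[0,\infty)$, and equals $\beta-1$ on $(-\infty,0]$. Also $(\mathcal JV)'=\mathcal Jw$. The term containing $F$ in (4.1) vanishes where $w>0$. So $w$ is $C^2$ on $\{x>0:w(x)>0\}$, and
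$$\mathcal Lw=q(w+1)\quad\text{on }\{x>0:w(x)>0\}. \tag{4.2}$$

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\phi_A:=(\beta-1)\chi(\cdot/A)$. With $C$ depending only on $\beta$ and $\chi$,
$$\|\mathcal L\phi_A\|\le C\Big(\frac{|\mu|}A+\frac{\sigma^2}{A^2}+\int\min\Big(\frac{z^2}{A^2},\frac{|z|}A\Big)\Pi(dz)\Big)\xrightarrow[A\to\infty]{}0 . \tag{4.3}$$

**Lemma 4.2.** *If $\|\mathcal L\phi_A\|\le q$, then $w\le\phi_A$. In particular, $V'\le\beta$ and*
$$\hat b:=\sup\{x:w(x)>0\}\in(0,A].$$

*Proof.* Suppose that $\sup(w-\phi_A)=2\eta>0$. For small $\varepsilon$, the function $w(x)-\phi_A(x)-\varepsilon\sqrt{1+x^2}$ attains its maximum at a point where $w-\phi_A\ge\eta$. This point lies in the set of (4.2), and there
$$q(\eta+1)\le\mathcal Lw\le\mathcal L\phi_A+O(\varepsilon)\le q+O(\varepsilon).$$
This is impossible for small $\varepsilon$. ∎

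The next result replaces the concavity of the value function.

**Proposition 4.3.** *The function $w$ is positive and nonincreasing on $(-\infty,\hat b)$. Moreover, $w(\hat b)=0$ and $w\le0$ on $[\hat b,\infty)$.*

*Proof.* The second sentence follows from the definition of $\hat b$. For $x\le\hat b$, let
$$m(x):=\max_{y\in[x,\hat b]}w(y).$$
This function is continuous and nonincreasing, is positive on $(-\infty,\hat b)$, and vanishes at $\hat b$. By Lemma 4.2 it equals $w$ on $(-\infty,0]$. It suffices to show that the open set
$$E:=\{x<\hat b:w(x)<m(x)\}\subset(0,\hat b)$$
is empty.

Suppose not. Let $D:=m-w$ on $E$ and $D:=0$ elsewhere, and put $\tilde w:=w+D$. Thus $\tilde w=m$ on $(-\infty,\hat b]$, and $\tilde w\ge w$ everywhere.

Let $(s,t)$ be a component of $E$. Since $m$ is locally constant on $E$, it equals a constant $k>0$ on $[s,t]$. Hence $t<\hat b$, and
$$w(s)=w(t)=k,\qquad w<k\ \text{ on }(s,t),\qquad w\le k\ \text{ on }[s,\infty).$$
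In particular $w'(s+)\le0$, $w'(t)=0$ and $w''(t)\le0$. Equation (4.2) at $t$ then gives $\mathcal Jw(t)\ge q(k+1)$.

Subtract (4.1) at $s$ from (4.1) at $t$. The term containing $F$ vanishes at both points, and the drift terms cancel. Therefore
$$\int_s^t\mathcal Jw\,dx=q\int_s^t(w+1)\,dx+\frac{\sigma^2}2w'(s+)<q(k+1)(t-s)\le(t-s)\,\mathcal Jw(t). \tag{4.4}$$

We claim that
$$\mathcal J\tilde w(x)\ge\mathcal Jw(t),\qquad x\in(s,t). \tag{4.5}$$
Note that $\tilde w(x)=k=w(t)$. For a jump $z<0$,
$$\tilde w(x+z)=m(x+z)\ge m(t+z)\ge w(t+z).$$
For the upward jumps, we use that $\tilde w=k$ on $[x,t]$, that $w\le k$ on $[t,\infty)$, and that $p$ is nonincreasing:
$$\int_x^\infty(\tilde w(y)-k)\,p(y-x)\,dy\ge\int_t^\infty(w(y)-k)\,p(y-x)\,dy\ge\int_t^\infty(w(y)-k)\,p(y-t)\,dy .$$
This proves (4.5).

By (4.4) and (4.5), $\int_s^t\mathcal JD\,dx>0$. Summing over the components gives $\int_E\mathcal JD\,dx>0$. On the other hand, $D$ is nonnegative and vanishes off $E$, so
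$$\int_E\mathcal JD\,dx=\int\Big(\int_{E+z}D(y)\,dy-\int_{\mathbb R}D(y)\,dy\Big)\Pi(dz)\le0 .$$
This is a contradiction. ∎

We now return to a general model $(X,F)$. On an extension of the probability space, take a standard Brownian motion $B$ and a compensated compound Poisson process $N^n$ with Lévy measure $p(1/n)\mathbf 1_{(0,1/n]}(z)\,dz$. Take them independent of each other and of the original space. Let $M^n$ be the compensated sum of the jumps of $X$ of absolute size at most $1/n$, and put
$$X^n:=X+\Delta^n,\qquad\Delta^n:=n^{-1}B+N^n-M^n .$$

The Lévy process $X^n$ has mean $\mu$ and Gaussian variance $\sigma^2+n^{-2}$. Its Lévy measure is finite and at most $\Pi$, and its upward density $p(z\vee n^{-1})$ is nonincreasing. The process $\Delta^n$ is a martingale with
$$\mathbb E(\Delta^n_t)^2\le\varepsilon_n^2t,\qquad\varepsilon_n^2:=n^{-2}+2\int_{|z|\le1/n}z^2\,\Pi(dz)\to0 . \tag{4.6}$$
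So $X^n\to X$ locally uniformly in probability.

With $\eta_n:=\sqrt{\varepsilon_n}$, define
$$F_n(y):=\sup_{u\in[0,n]}F(u)\min\big\{1,(3-|u-y|/\eta_n)^+\big\}.$$
These functions are bounded and Lipschitz, and they satisfy (3.3). Moreover,
$$F_n(y)\ge F(u)\quad\text{if }u\le n\text{ and }|u-y|\le2\eta_n. \tag{4.7}$$

Each model $(X^n,F_n)$ is regular. Denote its $V,w,\hat b$ by $V_n,w_n,b_n$. By (4.3), one $A$ works in Lemma 4.2 for all $n$, so $(b_n)$ is bounded. We pass to any convergent subsequence, without relabelling, and define the candidate threshold
$$b^*:=\lim_nb_n\in[0,\infty). \tag{4.8}$$

## 5 Verification of Optimality

Our main result is the following.

**Theorem 5.1.** *Let $X$ satisfy Assumptions 1 and 2, and let $F:[0,\infty)\to[0,\infty)$ be upper semicontinuous.*

1. *For every $x\in\mathbb R$, some refraction-reflection strategy at $b^*$ is optimal.*
2. *On $(-\infty,b^*)$, the function $v$ is concave with slopes in $[1,\beta]$. On $(b^*,\infty)$, the function $x\mapsto v(x)-x$ is nonincreasing.*
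3. *Under (L), the strategy $\pi^{b^*}$, which is adapted to $X$, is optimal for every $x$. That is, $v=v_{b^*}$.*

We first verify optimality in regular models.

**Lemma 5.2 (Verification lemma).** *In a regular model, every admissible $\pi$ satisfies*
$$v_\pi(x)\le V(x)-\mathbb E\int_0^\infty e^{-qt}\big[\ell_tw(U_t)+F(U_t)w(U_t)^-\big]dt, \tag{5.1}$$
*with equality if (3.1) holds. Consequently, $v=V=v_{\hat b}$.*

*Proof.* Apply Itô's formula to $e^{-qt}V(U_t)$. This is legitimate because $U\ge0$ and $V\in C^2[0,\infty)$. With $U_{0-}=x$, split each jump of $V(U)$ as
$$\big[V(U_{t-}+\Delta X_t)-V(U_{t-})\big]+\big[V(U_t)-V(U_t-\Delta R_t)\big].$$
Since $V'\le\beta$, the second brackets and the continuous part of $R$ together contribute at most $\beta\int e^{-qt}dR_t$. Under (3.1) they contribute exactly this amount, because $V'=\beta$ on $(-\infty,0]$.

The local martingale terms are martingales, since $V'$ is bounded and $\int|z|\,\Pi(dz)<\infty$. Take expectations, use (4.1), and let $t\to\infty$. As $V$ is bounded on $[0,\infty)$, we obtain (5.1).

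The integrand in (5.1) is nonnegative, because $0\le\ell_t\le F(U_t)$. By Proposition 4.3, it vanishes for $\pi^{\hat b}$. ∎

**Lemma 5.3.** *In the general model, $v(x)\le\liminf_nV_n(x)$ for every $x$.*

*Proof.* Let $\pi$ be admissible for $(X,F)$, and construct $X^n$ on an extension of its filtered space. For $t\geq 0$ put
$$S^n_t:=\max\Big(\eta_n,\ \sup_{s\le t}|\Delta^n_s|\Big),\qquad T_n:=\inf\{t:|\Delta^n_t|>\eta_n\text{ or }U_t>n\}.$$
Define a strategy $\pi^n$ for $X^n$ by $L^n_t=L_{t\wedge T_n}$ and $R^n_t=R_t+S^n_t$. Its surplus is
$$U^n=U+(L-L^n)+\Delta^n+S^n\ge0 .$$
For $t<T_n$ we have $U_t\le n$ and $0\le U^n_t-U_t\le2\eta_n$. By (4.7), $\ell_t\le F_n(U^n_t)$ for a.e. such $t$.

Doob's inequalities and (4.6) give
$$\mathbb ES^n_t\le\eta_n+2\varepsilon_n\sqrt t,\qquad\mathbb P\Big(\sup_{s\le t}|\Delta^n_s|>\eta_n\Big)\le\varepsilon_nt .$$
Hence $\pi^n$ is admissible for $(X^n,F_n)$, and $I_{\pi^n}\to I_\pi$. Also $T_n\to\infty$ in probability, so $\Lambda_{\pi^n}\to\Lambda_\pi$ by dominated convergence. By Lemma 5.2,
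$$V_n(x)\ge\Lambda_{\pi^n}-\beta I_{\pi^n}\to v_\pi(x). \qquad ∎$$

*Proof of Theorem 5.1.* Fix $x$, and take a subsequence along which $V_n(x)$ tends to its upper limit. By Lemma 5.2, $V_n(x)$ is the NPV of the refraction-reflection strategy at $b_n$ for $(X^n,F_n)$.

Lemma 3.1 and (2.1) give a refraction-reflection strategy $\pi$ at $b^*$ for $(X,F)$ with $v_\pi(x)\ge\limsup_nV_n(x)$. Together with Lemma 5.3,
$$v(x)\le\liminf_nV_n(x)\le\limsup_nV_n(x)\le v_\pi(x)\le v(x).$$
This proves the first assertion, and shows that $V_n\to v$ pointwise. The second follows by passing to the limit in Proposition 4.3. The third follows from the first and Lemma 3.2. ∎

**Remark 5.4.** Take $X_t=t$ and $F=\mathbf 1_{[0,1]}$. Then $v=1/q$ on $[0,1]$ and $v=0$ on $(1,\infty)$, so $v$ need not be concave, monotone or continuous. Here $b^*=0$. From $x=1$, both $\ell\equiv1$ and $\ell\equiv0$ solve (3.2), and only the first is optimal. Without (L), the word "some" in Theorem 5.1 therefore cannot be replaced by "every".

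## 6 The Spectrally Negative Case

In this section $X$ is spectrally negative with non-monotone paths, and $F$ satisfies (L). Let $W$ be the $q$-scale function. It vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $(\log\mathbb Ee^{\theta X_1}-q)^{-1}$ for large $\theta$. Put
$$Z(x)=1+q\int_0^xW(y)\,dy,\qquad\overline Z(x)=\int_0^xZ(y)\,dy .$$
We have $W(0)=0$ if $X$ has unbounded variation, and $W(0)=1/c$ if it has bounded variation and drift $c$.

We use the following identities from [1, (3.9), Theorem 1 and its proof]. Let $b>0$. If $X$ is started at $x\in[0,b]$ and reflected at zero, and $\tau$ is its first passage time above $b$, then
$$\mathbb Ee^{-q\tau}=\frac{Z(x)}{Z(b)},\qquad\mathbb E\int_0^\tau e^{-qt}dR_t=\Big(\overline Z(b)+\frac\mu q\Big)\frac{Z(x)}{Z(b)}-\overline Z(x)-\frac\mu q . \tag{6.1}$$
If $\bar U=X-\bar L+\bar R$ is reflected at both $0$ and $b$, then
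$$\mathbb E\int_0^\infty e^{-qt}d\bar L_t=\frac1{qW(b)} . \tag{6.2}$$
The regularity hypothesis of [1] holds for each $X^n$. We need (6.1) only for $X^n$. Of (6.2) we need only the inequality "$\le$", which passes from $X^n$ to $X$ by Fatou's lemma and the continuity of two-sided reflection.

For $b\ge0$, define
$$f(b):=\beta\mu-qv_b(0),\qquad g(b):=\beta Z(b)-1-f(b)W(b).$$
By Theorem 5.1, $f^*:=\min_bf(b)=\beta\mu-qv(0)$. Set
$$\bar w(b):=\beta Z(b)-1-f^*W(b),\qquad b^\circ:=\inf\{b\ge0:\bar w(b)\le0\}.$$

**Theorem 6.1.** *Let $X$ be integrable and spectrally negative with non-monotone paths, and let $F$ satisfy (L).*

1. *The threshold $b^\circ$ is finite, $v=v_{b^\circ}$, and*
$$v(x)=\beta\Big(\overline Z(x)+\frac\mu q\Big)-\frac{f^*}qZ(x),\qquad x<b^\circ .$$
2. *Suppose that $X$ has unbounded variation, or that $F(y)<c$ for all $y$. Then $b^\circ=\inf\{b\ge0:g(b)\le0\}$.*

*Proof.* (1) The processes $X^n$ are spectrally negative, and their Laplace exponents converge to that of $X$. By the continuity theorem for Laplace transforms and monotonicity, $W_n\to W$ on $(0,\infty)$. Hence $Z_n\to Z$ and $\overline Z_n\to\overline Z$.

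Put $f_n:=\beta\mu-qV_n(0)$, so that $f_n\to f^*$. The strong Markov property and (6.1) give, on $[0,b_n]$,
$$V_n=\beta\Big(\overline Z_n+\frac\mu q\Big)-\frac{f_n}qZ_n,\qquad w_n=\beta Z_n-1-f_nW_n .$$
In the limit we obtain the stated formula for $v$ on $(-\infty,b^*)$, and $0\le\bar w\le\beta-1$ on $[0,b^*)$.

Since $w_n(b_n)=0$, we have $f_n>0$. For $y<b^*<y'$ and large $n$, it follows that $\beta Z_n(y)-1\le f_nW_n(y')$. Letting $n\to\infty$ and then $y,y'\to b^*$ gives $\bar w(b^*)\le0$. Thus $b^\circ\le b^*$.

We claim that, for all $x$,
$$v(x)\le v_b(x)+\bar w(b)\Lambda_{\pi^b},\qquad0\le b<b^* . \tag{6.3}$$
By (2.1), every admissible $\pi$ satisfies
$$v_\pi(x)+\theta\Lambda_\pi=(1+\theta)\Big(x+\frac\mu q-H_\pi\Big)-(\beta-1-\theta)I_\pi . \tag{6.4}$$
Let $0<b<b^*$, and let $n$ be so large that $b<b_n$. For the strategy $\pi^b$ of the $n$th model, (5.1) is an equality. By Proposition 4.3, its integrand is at most $w_n(b)\ell_t$. So $V_n(x)$ is at most (6.4), evaluated at this strategy with $\theta=w_n(b)\in[0,\beta-1]$.

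For such $\theta$, the coefficients of $H_\pi$ and $I_\pi$ in (6.4) are nonpositive. Lemma 3.1 therefore gives (6.3) for $b>0$. Applying that lemma again, with $X$ and $F$ fixed and $b\downarrow0$, gives the case $b=0$.

If $b^\circ<b^*$, then $\bar w(b^\circ)=0$, and (6.3) shows that $v=v_{b^\circ}$. If $b^\circ=b^*$, this is Theorem 5.1.

(2) By part (1), $f(b^\circ)=f^*$, so $g(b^\circ)=\bar w(b^\circ)\le0$. Let $0\leq b<b^\circ$ and $x=0$. Then $\bar w(b)>0$, and (6.3) gives
$$g(b)=\bar w(b)-qW(b)\big(v(0)-v_b(0)\big)\ge\bar w(b)\big(1-qW(b)\Lambda_{\pi^b}\big).$$
It remains to show that $qW(b)\Lambda_{\pi^b}<1$. For $b=0$ this holds because either $W(0)=0$, or $W(0)=1/c$ and $\ell<c$.

For $b>0$, put $D=U-\bar U=(\bar L-L)+(R-\bar R)$. Neither $dL$ nor $d\bar R$ charges $\{D<0\}$, so $D\ge0$ as in the proof of Lemma 3.2. Hence $dR$ is carried by $\{U=\bar U=0\}$. On that set $dR-d\bar R=dD\le0$, since $D$ is nonnegative, has finite variation and vanishes there. Therefore $R\le\bar R$, and $\bar L-L\ge D\ge0$.

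If $L=\bar L$ almost surely, then $U=\bar U$ and $d\bar L_t\le F(b)\mathbf 1_{\{\bar U_t=b\}}dt$, while $\bar L\not\equiv0$. This is impossible. In the unbounded variation case $\bar U$ spends zero time at $b$, and otherwise $d\bar L_t=c\mathbf 1_{\{\bar U_t=b\}}dt$ with $c>F(b)$. By (6.2), $\Lambda_{\pi^b}<1/(qW(b))$. ∎

**Remark 6.2.** Let $F\equiv\delta$, with $\delta<c$ in the bounded variation case. Evaluating [2, Lemma 3.1] at $x=0$ shows that our $f$ and $g$ are the functions so named there. Thus Theorem 6.1 contains [2, Theorem 5.1].

For general $F$ satisfying (L), enlarging $F$ can only lower $f^*$. So the threshold $b^\circ$ is nondecreasing in $F$.

## 7 Counterexamples

We now show that Assumption 2 is the weakest condition on the upward jumps alone under which Theorem 5.1 holds.

**Theorem 7.1.** *Let $\nu$ be a measure on $(0,\infty)$ with $\int(z\wedge z^2)\,\nu(dz)<\infty$ that has no nonincreasing density. Then there are an integrable Lévy process with $\Pi=\nu$ on $(0,\infty)$, constants $q>0$ and $\beta>1$, and a bound*
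$$F(y)=c_1+c_2(y-c_3)^+,\qquad c_1,c_2,c_3>0,$$
*such that for every $b\ge0$ there is $x>0$ with $v_b(x)<v(x)$.*

*Proof.* **Step (i): the model.** Suppose that $y\mapsto\nu((y,y+h])$ were nonincreasing for every $h>0$. Then the tail of $\nu$ would be monotone and midpoint convex, hence convex, and $\nu$ would have a nonincreasing density. So there are $y_1>y_2>0$, $h>0$ and $s>0$ with
$$\nu((y_1,y_1+h))>2s>\nu((y_2,y_2+h)).$$
Here we have moved $y_1,y_2$ slightly to the right so that none of the four endpoints is an atom.

Fix $a>y_1+h$ and put $x_i=a-y_i$, so that $0<x_1<x_2<a$. Choose $M>0$ with
$$\frac{3\,\nu((h,\infty))}{2+M}<\min_{i=1,2}\Big|\tfrac12\nu((y_i,y_i+h))-s\Big| . \tag{7.1}$$
Let $Y$ be a mean-zero Lévy process with Lévy measure $\nu$ and no Gaussian part. Let $N$ be an independent Poisson process of rate $1$, with first jump time $T$. For small $\varepsilon>0$, consider
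$$X_t=Y_{\varepsilon t}-aN_t,\qquad q=1,\qquad\beta=2+\varepsilon s\le3,\qquad F(y)=\varepsilon^2+M(y-a-h)^+ .$$
A time change turns this model into $(X_{\cdot/\varepsilon},\,1/\varepsilon,\,\beta,\,F/\varepsilon)$, whose upward Lévy measure is $\nu$. It therefore suffices to find one $\varepsilon$ for which no threshold is optimal at all $x>0$.

Suppose instead that such thresholds $b=b_\varepsilon$ exist along a sequence $\varepsilon\to0$. We may assume that $b_\varepsilon\to b_0\in[0,\infty]$.

**Step (ii): marginal costs.** By (2.1), maximizing the NPV means minimizing the cost $H_\pi+(\beta-1)I_\pi$. Let $C(y)$ be the cost of $\pi^b$ from $y\in\mathbb R$, and put
$$\kappa(y,y'):=\frac{C(y')-C(y)}{y'-y},\qquad y<y'.$$
Run $\pi^b$ from $y$ and $y'$ with the same noise. By Lemma 3.2 the two surpluses are ordered, and they coincide once they meet. Until then $\ell'\ge\ell$ and $R'=0$, and at the meeting time $R$ jumps at least as much as $R'$. So in
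$$D:=U'-U=(y'-y)-(L'-L)-(R-R')\ge0,$$
both $L'-L$ and $R-R'$ are nondecreasing. It follows that $-(\beta-1)\le\kappa\le1$, so $|\kappa|\le2$. Also $\kappa(y,y')=-1-\varepsilon s$ when $y'\le0$.

We claim that, as $\varepsilon\to0$ and $y,y'\to u$,
$$\begin{aligned}
&\kappa(y,y')\to0&&\text{if }0<u<a,\\
&\kappa(y,y')\to\tfrac12&&\text{if }a<u<a+h\text{ and }b_0\le a,\\
&\limsup|\kappa(y,y')|\le\tfrac3{2+M}&&\text{if }u>a+h\text{ and }b_0\le a.
\end{aligned}\tag{7.2}$$

To see this, let $U,U'$ be driven by $Y_{\varepsilon\cdot}$ alone, and fix $t_0>0$. On $[0,t_0]$ both converge uniformly to the solution of $\dot\xi=-M(\xi-a-h)^+$ with $\xi_0=u$. The range of this solution has a compact neighbourhood inside the open interval under consideration. Let $\tau$ be the minimum of $t_0$ and the first time that either process leaves this neighbourhood. Then $\mathbb P(\tau=t_0)\to1$.

The strong Markov property at $T\wedge\tau$ and the independence of $T$ give
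$$C(y')-C(y)=\mathbb E\int_0^\tau e^{-2t}D_t\big[1+\kappa(U_t-a,U'_t-a)\big]dt+\mathbb E\big[e^{-2\tau}D_\tau\kappa(U_\tau,U'_\tau)\big],$$
where terms with $D=0$ are read as zero. The last term is at most $2(y'-y)(e^{-2t_0}+o(1))$ in absolute value. For the integral there are three cases.

* If $0<u<a$, the bracket equals $-\varepsilon s$, and $D_t\le y'-y$.
* If $a<u<a+h$, then $D_t=y'-y$. The bracket tends to $1$ by the first case, since $0<u-a<a$.
* If $u>a+h$, then $D_t=(y'-y)e^{-Mt}$, and the bracket is at most $3$ in absolute value.

Letting $t_0\to\infty$ proves (7.2).

**Step (iii): a deviation.** Let $x\in(0,a+h)\setminus\{a,b_0\}$. Choose $r>0$ so that $[x-5r,x+5r]$ contains none of $0,a,a+h,b_0$. Write $Y=Y^0+Y^1$, where $Y^1$ is the sum of the jumps larger than $r$, and put
$$\rho_0:=\varepsilon^{-1}\wedge\inf\{t:|Y^0_{\varepsilon t}|>3r\}.$$
By Doob's inequality, the exit time $\rho'$ of $Y^0_{\varepsilon\cdot}$ from $[-r,r]$ satisfies $\mathbb Ee^{-\rho'}=O(\varepsilon)$. The jumps of $Y^0$ are at most $r$, so leaving $[-3r,3r]$ requires two successive displacements larger than $r$. By the strong Markov property, $\mathbb Ee^{-\rho_0}=O(\varepsilon^2)$.

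Let $\rho$ be the minimum of $\rho_0$, $T$ and the first jump time of $Y^1_{\varepsilon\cdot}$. Consider two admissible strategies from $x$. On $[0,\rho\wedge1)$ the *upper* one pays nothing and the *lower* one pays at rate $\varepsilon^2$. Afterwards both follow the rule of $\pi^b$. Denote their surpluses by $U^{\rm up},U^{\rm lo}$ and their costs by $C^{\rm up},C^{\rm lo}$.

For small $\varepsilon$, both surpluses stay in $[x-4r,x+4r]$ before $\rho$, and this interval does not contain $b_\varepsilon$. So their difference before $\rho$ is $\varepsilon^2(t\wedge1)$. Moreover, $\pi^b$ is the upper strategy if $b_0>x$, and the lower one if $b_0<x$.

The strong Markov property at $\rho$ and the compensation formula give
$$C^{\rm up}-C^{\rm lo}=\varepsilon^2\,\mathbb E\int_0^\rho e^{-t}(t\wedge1)\,Q_t\,dt+O(\varepsilon^4), \tag{7.3}$$
where the error comes from the event $\{\rho=\rho_0\}$ and
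$$Q_t:=1+\kappa(U^{\rm lo}_t-a,U^{\rm up}_t-a)+\varepsilon\int_{(r,\infty)}\kappa(U^{\rm lo}_t+z,U^{\rm up}_t+z)\,\nu(dz).$$
As $\varepsilon\to0$, we have $\mathbb P(\rho=T)\to1$, and both surpluses tend to $x$ at each fixed time before $\rho$. Put $m_0:=\int_0^\infty e^{-2t}(t\wedge1)\,dt>0$.

**Step (iv): the contradiction.** Suppose that $b_0>a$, and take $x\in(a,\min(b_0,a+h))$. The first line of (7.2) gives $Q_t\to1$, so $\varepsilon^{-2}(C^{\rm up}-C^{\rm lo})\to m_0>0$. Then $\pi^b$, which is the upper strategy, is not optimal. Hence $b_0\le a$.

Now take $x=x_i$, with $i=1$ if $b_0>x_1$ and $i=2$ otherwise. Since $x+5r<a$,
$$Q_t=\varepsilon\Big(-s+\int_{(r,\infty)}\kappa(U^{\rm lo}_t+z,U^{\rm up}_t+z)\,\nu(dz)\Big).$$
Here $|\kappa|\le2$, $\nu((r,\infty))<\infty$, and $\nu$ has no atom at $y_i$ or $y_i+h$. By (7.2) and (7.3), every limit point of $(C^{\rm up}-C^{\rm lo})/(m_0\varepsilon^3)$ lies within $3\nu((h,\infty))/(2+M)$ of
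$$\tfrac12\nu((y_i,y_i+h))-s .$$
By (7.1), for small $\varepsilon$ we get $C^{\rm up}>C^{\rm lo}$ if $i=1$, and $C^{\rm up}<C^{\rm lo}$ if $i=2$. In both cases $\pi^b$ is the more costly strategy, which contradicts its optimality. ∎

## 8 Conclusions

For integrable Lévy processes whose upward jumps have a nonincreasing density, the optimality of refraction-reflection strategies does not depend on the shape of the upper semicontinuous rate bound. No weaker condition on the upward jumps alone gives this conclusion. In the spectrally negative case, the threshold rule of [2] remains valid for one-sided Lipschitz bounds, provided that they stay below the drift when the paths have bounded variation. For two-sided jumps we obtain the threshold only as the limit (4.8), and a more explicit description is left open.
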